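# The Cost of Limited Adaptivity in Crowdsourced Classification with Known Worker Accuracies and a Hard Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty sampling reduces the error of a crowdsourcing system faster than uniform allocation, but it reacts to every label and leaves every task unfinished until the end. We determine what it costs to give up either ability. We consider $M$ binary tasks that share a hard budget, workers with known accuracies bounded away from 0 and 1, and policies that choose a task before seeing the next worker. We let the budget grow with $M$ fixed, and express the best error exponent as an overhead, counted in tasks' worth of labels. For policies that finish each task before starting the next, we find the optimal exponent exactly for every $M$. With at most $W$ tasks in progress, the optimal overhead is $\frac v2\log(M/W)+O(1)$, where $v$ is an explicit constant of the crowd. With two rounds of labels it is asymptotic to $\sqrt{2vM}$, and with three it is bounded. Four rounds are necessary and sufficient to reach $1+v/2$, the large-$M$ limit for unrestricted policies.

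## 1 Introduction

Crowdsourced labels are unreliable, so employers buy several for each task and combine them. With $R$ labels per task on average, the error decays like $\exp(-cR)$ [Karger *et al.*, 2014]. The exponent $c$ depends on how the labels are collected. For non-adaptive collection it is a Chernoff information [Chernoff, 1952; Gao *et al.*, 2016]. Manino *et al.* [2018] model the log-odds of each task as a random walk, and show that uncertainty sampling raises $c$ to the drift of that walk.

Their proof replaces uncertainty sampling with a simpler procedure, which labels each task until its log-odds cross a fixed threshold. It then meets the budget by sending the number of tasks $M$ to infinity, a limit also taken by Manino *et al.* [2019]. This limit hides the differences between many ways of running a project. Uncertainty sampling keeps returning to old tasks and waits for every answer. A per-task stopping rule [Abraham *et al.*, 2016] can deliver each task before opening the next, and a batched project waits only a few times. Can these simpler schemes be as accurate when the budget may never be exceeded?

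Existing results do not settle this. Three stages suffice for an asymptotically efficient test of two simple hypotheses [Lorden, 1983; Bartroff, 2007], and multistage tests have been extended to many data streams [Xing and Fellouris, 2022]. Lalitha and Javidi [2020] reach the sequential exponents with two phases, the second of which is rarely used. These works control the expected or typical sample size, whereas a hard budget must cover every run. Work on thresholding bandits does impose a hard budget, but determines the exponent only up to a constant factor [Locatelli *et al.*, 2016; Ouhamma *et al.*, 2021].

In this paper we answer the question for the known-accuracy model of Manino *et al.* [2018], with bounded worker weights, in the limit of a large budget at fixed $M$. We write the best exponent of a class of policies as the drift times $M/(M+K)$, and call $K$ the overhead. First, we compute $K$ exactly for policies that handle one task at a time, and find that it grows like $\log M$. Second, we determine $K$ up to an additive constant for any limit on the number of tasks in progress. Third, we prove that two rounds cost order $\sqrt M$, with the sharp constant, while three rounds cost $O(1)$. Finally, we show that four rounds match the overhead of unrestricted policies as $M\to\infty$, and that three do not.

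Section 2 sets out the model. Section 3 treats limits on the tasks in progress, and Section 4 treats limits on the rounds. Section 5 concludes. The proofs are in Appendix A.

## 2 Preliminaries

There are $M$ tasks with independent, uniformly random classes $y_i\in\{\pm1\}$. Each label $x$ comes from a new worker, whose accuracy $p$ is drawn independently from a known distribution and is revealed with the label. The label is correct with probability $p$. At most $B=MR$ labels may be collected on any run.

### 2.1 Log-Odds and Crowd Constants

A worker has weight $w=\log(p/(1-p))$. Throughout the paper we assume that $|w|\le a$ for some constant $a$, and that $w$ is not almost surely zero.

The posterior log-odds $z_i$ of task $i$ are the sum of $xw$ over its labels. Given the data, any aggregator errs on task $i$ with probability at least $1/(1+e^{|z_i|})$, and weighted majority voting attains this value. It lies between $\frac12e^{-|z_i|}$ and $e^{-|z_i|}$.

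The signed steps $s=y_ixw$ are i.i.d. For $\theta\in[0,1]$ define

$$D=\mathbb E\{s\},\qquad v=\frac{\mathrm{Var}\{s\}}{D},\qquad \Lambda(\theta)=-\log\mathbb E\{e^{-\theta s}\},$$

$$\lambda(\theta)=\Lambda(\theta)/D,\qquad \iota(\theta)=\lambda(\theta)-\theta\lambda'(\theta).$$

We have $e^{-\Lambda(\theta)}=\mathbb E\{p^{1-\theta}(1-p)^\theta+p^\theta(1-p)^{1-\theta}\}$. Hence $\lambda$ is smooth, strictly concave and symmetric about $1/2$, with

$$\lambda(\theta)=\theta-\tfrac v2\theta^2+O(\theta^3),\qquad 0\le\iota(\theta)=\tfrac v2\theta^2+O(\theta^3). \tag{1}$$

We also use $\rho_1=1/\lambda(1/2)$ and, for $k\ge2$,

$$\rho_k=\frac1{k\lambda(1/k)}=1+\frac v{2k}+O(k^{-2}),\qquad \kappa_k=k\Big(1-\frac1{\rho_k}\Big)=\frac v2+O(k^{-1}).$$

The $\rho_k$ decrease strictly to 1. Let $\kappa=\max\{1,\sup_k\kappa_k\}$.

### 2.2 Policies and Their Overhead

A policy chooses the next task from the past data and its own randomness. As in Section 3.1 of Manino *et al.* [2018], it does not use the accuracy of the incoming worker. Uniform allocation (`UNI`) gives $R$ labels to each task. Uncertainty sampling (`US`) always picks a task with the smallest $|z_i|$. We study two restrictions.

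**Width.** A task is *in progress* from its first label to its last. A policy has width at most $W$ if it never has more than $W$ tasks in progress. It need not announce which tasks it will return to.

**Rounds.** An $r$-round policy collects labels in at most $r$ batches. It fixes the number of labels for each task at the start of a batch, using all earlier data.

Let $P_e$ be the error probability averaged over the tasks. For a class of policies and fixed $M$, let $c$ be the supremum of $\liminf_{B\to\infty}-\frac1R\log P_e$. The *overhead* $K$ of the class is defined by

$$c=D\,\frac{M}{M+K}.$$

Thus an error of $\epsilon$ takes about $(M+K)\log(1/\epsilon)/D$ labels. The exponent obtained by Manino *et al.* [2018] corresponds to $K=0$.

We write $K_{\rm all}(M)$, $K_{\rm width}(M,W)$ and $K_r(M)$ for unrestricted, width-$W$ and $r$-round policies. Our lower bounds hold for every aggregator, and also with $\limsup$ in the definition of $c$. The implicit constants in our theorems depend only on the crowd.

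## 3 Data Collection with Few Tasks in Progress

We first describe the tool behind all our lower bounds, and then apply it to policies of limited width.

### 3.1 Modelling as a Game

We represent unlikely runs of labels as the moves of an adversary who pays for their improbability. This viewpoint goes back to feedback coding [Berlekamp, 1964], and has been used for fixed-budget bandits [Komiyama *et al.*, 2022].

Fix a target error $e^{-L}$, and call $tL/D$ labels a *load* of $t$. The game has a level $u_i$ for each task, initially 0, and a common target $h$, initially 1. The *gap* of task $i$ is $g_i=h-|u_i|$. After the policy chooses a task, or a whole round, the adversary gives each label a *tilt* $\theta\in[0,1]$. A load $t$ on task $i$ with tilt $\theta$ has the effect

$$u_i\leftarrow u_i+\lambda'(\theta)t,\qquad h\leftarrow h-\iota(\theta)t. \tag{2}$$

Labels have tilt 0 unless we say otherwise. The adversary *wins* if on every run some final gap is at least $-O(1/L)$.

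**Lemma 1.** *Fix $M$ and $N$. If the adversary wins against a policy with total load at most $N$, then $P_e\ge\exp(-L-O(\sqrt L))$. If it wins against every such policy in a class, that class has $K\ge N-M$.*

A positive tilt slows one task down, but lowers the target for all of them. The policy profits from this only on tasks that it has not yet finished. Even so, some overhead is unavoidable, which gives us a yardstick for the restricted classes.

**Theorem 1.** $K_{\rm all}(M)\ge1+v/2-O(1/M)$.

### 3.2 Performance with One Task at a Time

Set $\theta_1=1/2$. For $k\ge2$, let $\theta_k$ be the unique solution in $(0,1/2)$ of

$$\lambda(\theta_k)=(1-\theta_k)\lambda(\theta_{k-1}).$$

Put $A_k=1/\lambda(\theta_k)$ and $A_0=0$.

**Theorem 2.** *For every $M\ge1$, the optimal exponent of width-one policies is $c=M\Lambda(\theta_M)$. Equivalently,*

$$K_{\rm width}(M,1)=A_M-M=\tfrac v2\log M+O(1).$$

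A simple policy attains this exponent. When $k\ge1$ tasks are waiting and $b$ labels remain, it leaves the current task as soon as $|z_i|\ge Db/A_k$. The last task receives whatever is left. The threshold shrinks linearly as labels are spent, so each task undergoes a triangular test of the kind introduced by Anderson [1960].

The logarithm has a simple source. With $k$ tasks unfinished, the adversary can afford a tilt of about $1/k$, and its net gains add up to a harmonic series. A similar logarithm appears in online knapsack problems [Lueker, 1998].

### 3.3 Performance with Several Tasks in Progress

**Theorem 3.** *For all $1\le W\le M$, we have $K_{\rm width}(M,W)\ge A_{M+W-1}-A_{W-1}-M$. Moreover, uniformly in $M$ and $W$,*

$$K_{\rm width}(M,W)=\tfrac v2\log(M/W)+O(1).$$

The upper bound runs `US` on successive blocks of $W$ tasks, again with a shrinking threshold.

A policy that interrupts and later resumes at most $m$ tasks has width at most $m+1$. Therefore any policy with bounded overhead must, on some runs, return to a constant fraction of all the tasks.

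## 4 Data Collection in Few Rounds

We now allow any width and limit the rounds. With one round, some task gets at most $R$ labels. Chernoff's theorem then gives $c=\Lambda(1/2)$, which `UNI` attains, and so $K_1(M)=(\rho_1-1)M$.

### 4.1 Performance with Two Rounds

**Theorem 4.** $\sqrt{2vM}-O(1)\le K_2(M)\le\sqrt{2vM}+O(M^{1/4})$.

In the last round, closing even a tiny gap costs about a full task's worth of labels. A two-round policy must therefore balance a safety margin on all $M$ tasks against a reserve for those that still fall short.

### 4.2 Performance with Three Rounds

A middle round can close all gaps but one at a price proportional to their size. This makes the overhead bounded, but the price keeps it above the bound of Theorem 1.

**Theorem 5.** *For every $M$, we have $K_3(M)\le\rho_1+\rho_2\kappa$. On the other hand,*

$$\liminf_{M\to\infty}K_3(M)\ \ge\ \min_{m\in\{1,2,\dots\}}\Big\{m+\frac v2\,\rho_{m+1}\Big\}\ >\ 1+\frac v2.$$

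### 4.3 Performance with Four Rounds

One more round shrinks the gaps before that price is paid.

**Theorem 6.** $K_4(M)\le1+v/2+O(M^{-1/4})$. *Consequently, $K_4(M)$ and $K_{\rm all}(M)$ both tend to $1+v/2$.*

### 4.4 Policy Comparison

Table 1 collects the results. Its last column evaluates the constants for identical workers with $p\to1/2$. In that limit $\lambda(\theta)=\theta(1-\theta)$, and the recursion of Section 3.2 becomes the logistic map $\theta_k=\theta_{k-1}(1-\theta_{k-1})$.

| Class of policies | Optimal overhead for large $M$ | Weak workers |
|---|---|---|
| One round (classical) | $(\rho_1-1)M$ | $3M$ |
| Two rounds | $\sim\sqrt{2vM}$ | $\sim2\sqrt M$ |
| One task at a time | $\frac v2\log M+O(1)$ | $\log M+O(1)$ |
| Width $W$ | $\frac v2\log(M/W)+O(1)$ | $\log(M/W)+O(1)$ |
| Three rounds | bounded, above $1+v/2$ | between 3 and 6 |
| Four rounds, or unrestricted | $1+v/2+o(1)$ | 2 |

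Table 1: Extra tasks' worth of labels needed by each class.

For large $M$, three batches give a strictly better exponent than any policy that handles one task at a time, even though such a policy sees every label immediately. With four batches, neither `US` nor any other policy can save more than a vanishing fraction of one task's labels.

## 5 Conclusions

With known, bounded weights and a hard budget, returning to earlier tasks is essential for a bounded overhead, while reacting to every label is not. We have not found the exact limiting overhead of three rounds. We also leave open the regime where $M$ grows together with $R$, and the case of workers with unknown accuracy who give several labels each.

## A Proofs

We write $x^+=\max\{x,0\}$. Constants in estimates as $L$ or $B$ grows may depend on $M$.

### A.1 Tools for the Lower Bounds

**Proof of Lemma 1.** Let $\ell$ be the sum of $\Lambda(\theta)-\theta s$ over all labels, where $\theta$ is the tilt of a label and $s$ is its signed step. Each tilt is chosen before its step, so $d\mathbb Q=e^\ell d\mathbb P$ defines a probability measure.

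Under $\mathbb Q$, a step has conditional mean $D\lambda'(\theta)$, and an increment of $\ell$ has conditional mean $D\iota(\theta)$. Thus $y_iz_i-Lu_i$ and $\ell-L(1-h)$ are $\mathbb Q$-martingales with $O(L)$ bounded increments. By Chebyshev's inequality, with $\mathbb Q$-probability at least $1/2$ they all end at $O(\sqrt L)$.

On this event, the task on which the adversary wins has $|z_i|+\ell\le L(1-g_i)+O(\sqrt L)\le L+O(\sqrt L)$. Hence

$$MP_e\ge\tfrac12\mathbb E_{\mathbb Q}\Big\{\sum_ie^{-|z_i|-\ell}\Big\}\ge e^{-L-O(\sqrt L)}.$$

Taking $L=DB/N$ gives the second claim. □

**Lemma 2.** *Suppose that at some moment $u_i\ge0$ and $g_i\ge0$, and that task $i$ can receive a further load of at most $h+g_i$. Then the adversary wins. The same holds if these conditions are met up to $O(1/L)$.*

**Proof.** Use tilt 1 on task $i$ whenever $u_i>0$, and tilt 0 otherwise. By Equation 2, tilt 1 lowers both $u_i$ and $h$ at unit rate. Tilt 0 raises $u_i$ at unit rate and leaves $h$ unchanged.

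If $u_i$ stays positive, the gap does not change. Otherwise $u_i$ ends within $O(1/L)$ of zero. Out of a further load $t\le h+g_i=2h-u_i$, the part with tilt 1 is then $(t+u_i)/2+O(1/L)\le h+O(1/L)$. The final gap is therefore at least $-O(1/L)$. □

The adversary sees the allocation of a round before tilting it. So if all $u_i\ge0$ before the last round, it wins unless the remaining load $T$ satisfies

$$T\ge\sum_{i:\,g_i\ge0}(h+g_i). \tag{3}$$

We also use the following identity, which is immediate from the definitions:

$$\rho_k\big(\lambda'(1/k)+k\,\iota(1/k)\big)=1\qquad(k\ge2). \tag{4}$$

**Proof of Theorem 1.** Let $M\ge2$, and apply tilt $1/M$ to the first $M\rho_M$ units of load. By Equation 4, the average gap falls linearly from 1 to 0 over this period, and $h$ ends at $\rho_M\lambda'(1/M)$. Some gap is thus non-negative, up to rounding. By Lemma 2, the adversary wins if the remaining load is at most $h$. Therefore

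$$K_{\rm all}(M)\ge M(\rho_M-1)+\rho_M\lambda'(1/M)=v/2+1-O(1/M).\qquad\square$$

### A.2 A Tool for the Upper Bounds

**Lemma 3.** *Consider two bounded stopping times, the first no later than the second, with log-odds $z_i$ and $z_i'$. Let $\mathcal F$ be the data at the first, and let $\nu_i$ count the labels on task $i$ between them. For $\beta_1,\dots,\beta_M\in[0,1/2]$,*

$$\mathbb E\Big\{e^{\sum_i(\Lambda(\beta_i)\nu_i-\beta_i|z_i'|)}\,\Big|\,\mathcal F\Big\}\le2^Me^{-\sum_i\beta_i|z_i|}. \tag{5}$$

*If $\nu_i$ is determined by $\mathcal F$ and $\eta\in[0,1/2]$, then*

$$\mathbb E\{e^{-|z_i'|}\mid\mathcal F\}\le4e^{-(1-\eta)|z_i|-\Lambda(\eta)\nu_i}. \tag{6}$$

**Proof.** In Equation 5, use $|z_i'|\ge y_iz_i'$ and condition also on the classes. Optional stopping then gives the bound $e^{-\sum_i\beta_iy_iz_i}$. Given $\mathcal F$, the classes are independent, and $y_iz_i<0$ has probability at most $e^{-|z_i|}$. Each factor therefore averages to at most $e^{-\beta_i|z_i|}+e^{-(1-\beta_i)|z_i|}\le2e^{-\beta_i|z_i|}$.

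The left side of Equation 6 is at most $2\mathbb P(y_iz_i'\le0\mid\mathcal F)$. Apply the Chernoff bound with parameter $1-\eta$ when $y_iz_i\ge0$, and with parameter $\eta$ when $y_iz_i<0$. The second case has probability at most $e^{-|z_i|}$, and $\Lambda(1-\eta)=\Lambda(\eta)$. Adding the two cases proves the claim. □

### A.3 Proofs of Theorems 2 and 3

**The sequence $A_k$.** Let $\alpha_k=A_k-A_{k-1}$. The $\theta_k$ decrease, and for $k\ge2$ the recursion gives $\alpha_k=\theta_kA_k=\theta_k/\lambda(\theta_k)$. By concavity, $\alpha_1\ge\alpha_2\ge\dots\ge1$. Also

$$A_k\,\iota(\theta_k)+\alpha_k\lambda'(\theta_k)=1\qquad(k\ge1), \tag{7}$$

where the case $k=1$ uses $\lambda'(1/2)=0$.

Since $A_k\ge k$, we have $\theta_k=O(1/k)$. Equation 1 gives $\alpha_k=1+v\theta_k/2+O(k^{-2})$, and hence $A_k=k+O(\log k)$. It follows that $\theta_k=\alpha_k/A_k=1/k+O(k^{-2}\log k)$. Summing again,

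$$A_k=k+\tfrac v2\log(k+1)+O(1)\qquad(k\ge0). \tag{8}$$

**Lower bound.** Number the tasks in the order of their first labels, and give task $j$ the coefficient $\alpha_{M-j+W}$. Define

$$\Phi=\sum_j\alpha_{M-j+W}\,g_j^+.$$

Initially $\Phi=A_{M+W-1}-A_{W-1}$. All tilts below are at most $1/2$, so gaps never increase.

When task $j$ is about to get its first label, the adversary counts the earlier tasks with positive gaps. If there are at least $W$, it uses tilt 0 from then on. One of these tasks is never labelled again, since otherwise $W+1$ tasks would be in progress. That task keeps its gap, and the adversary wins.

Otherwise it uses tilt $\theta_k$, with $k=M-j+W$, until task $j+1$ starts. During this period at most $(W-1)+(M-j+1)=k$ tasks have positive gaps. Their coefficients have distinct indices, so they sum to at most $\alpha_1+\dots+\alpha_k=A_k$. The task being labelled has coefficient at most $\alpha_k$. By Equations 2 and 7, $\Phi$ falls by at most one per unit of load.

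If the total load is below $A_{M+W-1}-A_{W-1}$, a positive gap therefore remains. Lemma 1 and Equation 8 give the lower bounds of both theorems.

**Upper bound: adding a block.** Say that a policy for a set of tasks *has cost $A$* if, for every budget $b$, the error on each task is at most $\mathrm{poly}(b)\,e^{-Db/A}$. Giving all labels to a single task has cost $A_1$, by the Chernoff bound.

Take a policy of cost $A'\ge A_1$, and place a block of $q$ new tasks before it. With budget $b\ge1$, define $H_t=D(b-t)/A'$. Run `US` on the block, with a fixed tie-breaking rule, until the first time $\tau\le b$ at which all its tasks have $|z_i|\ge H_\tau$. Then run the old policy with the remaining labels. Every task, old or new, has error at most $\mathrm{poly}(b)\,\mathbb E\{e^{-H_\tau}\}$.

Let $\theta,\theta'\in(0,1/2)$ solve

$$\lambda(\theta)=(1-q\theta)/A',\qquad\lambda(\theta')=(1-\theta')/A'.$$

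The solutions exist because $A'\lambda(1/2)\ge1$, and are unique by monotonicity. We have $\theta\le\theta'$, so $\lambda(\theta)\le\lambda(\theta')$, and hence $\theta'\le q\theta<1$. We claim that the new policy has cost

$$A=1/\lambda(\theta)=A'+q\theta/\lambda(\theta). \tag{9}$$

Call a maximal run of consecutive labels on one task a *burst*. When a burst starts on task $i$, every task $j$ of the block has $|z_j|\le|z_i|+a$. This holds for the first burst. For the induction step, let $\mu$ be the smallest $|z_j|$ among the other tasks. Task $i$ is labelled only while $|z_i|\le\mu$, so all values are at most $\mu+a$ when its burst ends. The next burst starts at value $\mu$.

Fix a time $r$, and suppose that a burst starts then, on task $i$. If it is the last burst, then $|z_i(\tau)|\le H_{\tau-1}+a=H_\tau+O(1)$, and so

$$H_\tau\ge(1-\theta')H_\tau+\theta'|z_i(\tau)|-O(1).$$

Note that $(1-\theta')H_t=\Lambda(\theta')(b-t)$. Apply Equation 5 from time $r$ to the end of this burst, with $\beta_i=\theta'$ and the other coefficients zero. This gives

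$$\mathbb E\{e^{-H_\tau}\mathbf 1[\text{this burst is the last}]\mid\mathcal F_r\}\le O(1)\,e^{-(1-\theta')H_r-\theta'|z_i(r)|}.$$

Since $|z_i(r)|<H_r$ and $\theta'\le q\theta$,

$$(1-\theta')H_r+\theta'|z_i(r)|\ \ge\ (1-q\theta)H_r+q\theta|z_i(r)|\ \ge\ \Lambda(\theta)(b-r)+\theta\sum_j|z_j(r)|-a,$$

where the sum is over the block. Now apply Equation 5 from time 0 to $\min\{r,\tau\}$, with $\beta_j=\theta$ on the block. It shows that each $r$ contributes $O(e^{-\Lambda(\theta)b})$ to $\mathbb E\{e^{-H_\tau}\}$. Summing over $r<b$ proves the claim.

**Upper bound: summing the blocks.** With $q=1$, Equation 9 is the recursion for $A_k$. We obtain a width-one policy of cost $A_M$, which completes Theorem 2.

For general $W$, start from one task and add blocks of size $W$, of which the last may be smaller. Suppose that a block of size $q$ brings the number of tasks to $m$. Then $A\ge m$, so $\theta\le1/m+O(m^{-2})$. The block therefore adds at most

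$$q+\frac{vq}{2m}+O\Big(\frac q{m^2}\Big)$$

to the cost. Comparison with integrals gives $\sum q/m\le1+\log(M/W)$ and $\sum q/m^2\le1$. This completes Theorem 3. □

### A.4 Upper Bounds in Theorems 4, 5 and 6

In this subsection the policy computes its own version of the game from the data. Put $u_i=|z_i|/L$ and $g_i=h-u_i$, with $h=1$ initially. Primes denote values after a round with loads $t_i$.

Define $h'$ as the largest number not exceeding $h$ for which

$$\sum_i\beta_ig_i'\le\sum_i\beta_ig_i-\sum_i\lambda(\beta_i)t_i, \tag{10}$$

$$g_i'\le(1-\eta)g_i+\eta h-\lambda(\eta)t_i\quad\text{for all }i. \tag{11}$$

Here $\beta$ ranges over the probability vectors used below, whose entries are at most $1/2$, and $\eta$ ranges over the values in $[0,1/2]$ used below. Both families are finite and independent of $L$.

Each constraint has the form $h-h'\ge U$, where $\mathbb E\{e^{LU}\mid\mathcal F\}=O(1)$ by Lemma 3. Hence $\mathbb E\{e^{L(h-h')}\mid\mathcal F\}=O(1)$, and the final $h$ satisfies $\mathbb E\{e^{-Lh}\}=O(e^{-L})$. If every run ends with all gaps non-positive, then $P_e=O(e^{-L})$. Rounding the loads up costs at most $M$ labels per round. It therefore suffices to close all gaps, on every run, with total load at most $M+K$.

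We record three consequences, using $g_i\le h\le1$.

**(a)** By Equation 11 with $\eta=0$, no gap ever increases. For $\eta>0$, a load of $(g_i+\eta)/\lambda(\eta)$ closes a positive gap $g_i$. With $\eta=1/2$, a load of $\rho_1$ closes any gap.

**(b)** After a round with loads $t_i=\rho_2g_i^+$, at most one gap is positive. Indeed, take any two tasks whose gaps were positive, and put $\beta=1/2$ on both. Equation 10 shows that their new gaps have a non-positive sum.

**(c)** After a first round with equal loads $n$, any $k\ge2$ gaps sum to at most $k(1-n/\rho_k)$. This is Equation 10 with $\beta$ uniform on those tasks. For $n\le1$, the bound is at most $k(1-n)+\kappa_k$.

For two and four rounds we may assume that $M$ is large, since `UNI` covers bounded $M$.

**Two rounds.** Let $k=\lceil\sqrt{vM/2}\rceil$, and start with load $\rho_{k+1}$ on each task. By (c), at most $k$ gaps are then positive, and the $j$-th largest gap is at most $\kappa/j$. Close it using (a) with $\eta=1/(2\sqrt j)$, which takes a load of at most $1+O(j^{-1/2})$. The total load is at most

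$$M\rho_{k+1}+k+O(\sqrt k)=M+\sqrt{2vM}+O(M^{1/4}).$$

**Three rounds.** Start with load 1 on each task. By (c), the positive gaps sum to at most $\kappa$. Apply (b), and then give load $\rho_1$ to the remaining task, if there is one. The total load is at most $M+\rho_2\kappa+\rho_1$.

**Four rounds.** Let $d=2(\rho_2\kappa+\rho_1)$, and start with load $n=1-d/M$ on each task. Let $k$ be the number of positive gaps afterwards.

If $k\le M/(2\rho_2)$, these gaps sum to at most $d/(2\rho_2)+\kappa$. Finishing as in the three-round policy costs at most $d$, so the total load is at most $M$.

Suppose instead that $k>M/(2\rho_2)$. Take a task $i$ with a positive gap. Put $\beta_i=M^{-1/2}$, and spread the rest of $\beta$ equally over the other $k-1$ such tasks. Equations 1 and 10 give

$$M^{-1/2}g_i\le1-n\sum_j\lambda(\beta_j)\le d/M+O\Big(\sum_j\beta_j^2\Big)=O(1/M).$$

So every positive gap is $O(M^{-1/2})$. The remaining rounds are as follows.

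- Round two uses $t_i=g_i^+$. By (c), it costs at most $d+\kappa_k=d+v/2+O(1/M)$. If $j\ge2$ gaps remain positive, Equation 10 bounds their sum by $1-1/\rho_j$ times their previous sum, and hence by $\kappa\max_ig_i$. For $j=1$, the same bound follows from (a). The positive gaps now sum to $O(M^{-1/2})$.
- Round three applies (b), at a cost of $O(M^{-1/2})$. At most one positive gap remains, and it is $O(M^{-1/2})$.
- Round four closes this gap using (a) with $\eta=M^{-1/4}$, at a cost of $1+O(M^{-1/4})$.

The total load is at most $M+1+v/2+O(M^{-1/4})$. Together with Theorem 1, this proves Theorem 6. □

### A.5 Lower Bound in Theorem 4

We return to the game of Section 3.1. Sort the first-round loads as $n_1\le\dots\le n_M$. Let $k$ be the largest index $k\ge2$ with $n_k\le\rho_k$, and set $k=1$ if there is none. Every task $i>k$ has $n_i>\rho_{k+1}$.

If $k\ge2$, apply tilt $1/k$ to the first $k$ tasks. By Equation 4,

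$$h\ge\rho_k\lambda'(1/k)\ge u_i\qquad(i\le k).$$

These tasks therefore have non-negative gaps, and $h\ge1-O(1/k)$. By Lemma 2, the adversary wins unless each gets a second load above $2h-u_i\ge2h-n_i$.

In both cases, the adversary wins unless the total load is at least $2k-O(1)+(M-k)\rho_{k+1}$. There is a constant $k_0$ such that $\rho_{k+1}-1\ge v/(2(k+k_0))$ for all $k$. Also $k(\rho_{k+1}-1)=O(1)$. The required load is thus at least

$$M+(k+k_0)+\frac{vM}{2(k+k_0)}-O(1)\ \ge\ M+\sqrt{2vM}-O(1).\qquad\square$$

### A.6 Lower Bound in Theorem 5

Fix a constant $K\ge0$, and let the available load be $M+K$. We specify the adversary's first move and a list of replies to the second round. We show that, for any loads, either one of these replies wins or $K\ge m+\rho_{m+1}v/2-o(1)$ for some integer $m\ge1$. The estimates are uniform over the loads as $M\to\infty$, so Lemma 1 then gives the theorem.

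**The first round.** Let the loads be $n_i$. If $\sum_i(n_i-1)^+>K$, some task ends with total load below 1, and tilt 0 wins. Assume otherwise.

Let $S=\{i:n_i<1\}$ if this set has at least $\lceil\sqrt M\rceil$ elements. If not, let $S$ consist of the $\lceil\sqrt M\rceil$ tasks with the smallest loads. Write $k=|S|$, and let $\bar n$ be the mean load on $S$. Then $n_i\ge1$ outside $S$, and $n_i\le1+O(k^{-2})$ inside it.

Apply tilt $1/k$ on $S$. Afterwards $h=1-o(1)$, and the gaps outside $S$ are non-positive. On $S$, Equations 1, 2 and 4 give

$$g_i=1-n_i+\frac vk\Big(n_i-\frac{\bar n}2\Big)+O(k^{-2}),\qquad\sum_{i\in S}g_i=k\Big(1-\frac{\bar n}{\rho_k}\Big). \tag{12}$$

In particular,

$$F:=\sum_{i=1}^M(n_i+g_i^+-1)\ge\bar n\kappa_k\ge0. \tag{13}$$

From now on, $h$ and $g_i$ denote the values after the first round.

**Accounting.** Let the second-round loads be $t_i$, and define

$$X=\{i:t_i<g_i\},\qquad Y=\sum_i(t_i-g_i^+)^+,\qquad Z=\sum_{i\in X}(g_i-t_i).$$

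The load $T$ left for the last round satisfies

$$K=F+Y-Z+T. \tag{14}$$

Suppose that none of the replies below wins, so that Equation 3 holds after each of them. The first reply is tilt 0 everywhere. It gives $T\ge|X|h+Z$, and hence $K\ge F+Y+|X|h$. Since $Z\le|X|$, the quantities $|X|$, $Y$, $Z$ and $T$ are all $O(1)$.

**Exposed sets.** Call a set of $j\ge2$ tasks *exposed at scale* $x\in(0,1]$ if each member has $g_i\ge x$ and $t_i\le\rho_jx$. The adversary may reply with tilt $1/j$ on such a set. By Equation 4, all $j$ gaps stay non-negative, while $h$ falls by at most $j\rho_jx\,\iota(1/j)=O(x/j)$. Equation 3 then gives $T\ge jh-O(1)$. So there is a constant $J\ge2$ such that no set of $J$ or more tasks is exposed.

Let $\Gamma(\gamma)$ be the sum of the gaps that lie in $(0,\gamma]$. Suppose that $2\le j\le J$, and that no set of $j$ tasks is exposed at any scale $x\le\gamma$. For $0<\varepsilon<\rho_j-1$, split $(0,\gamma]$ into intervals $(x,(1+\varepsilon)x]$.

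Among the tasks with a gap in one such interval, fewer than $j$ have $t_i\le\rho_jx$. Over all intervals, the gaps of these exceptions sum to $O(\gamma/\varepsilon)$. Every other task with a gap in $(0,\gamma]$ has $t_i\ge\rho_jg_i/(1+\varepsilon)$. Therefore

$$Y\ge\Big(\frac{\rho_j}{1+\varepsilon}-1\Big)\big(\Gamma(\gamma)-O(\gamma/\varepsilon)\big). \tag{15}$$

**Most gaps are small.** Apply Equation 15 with $j=J$, $\gamma=1$ and a fixed $\varepsilon$. It gives $\Gamma(1)=O(1)$. By Equation 12, $\sum_{i\in S}(1-n_i)^+=O(1)$. Thus $\bar n=1-o(1)$, and all but $O(\sqrt k)$ tasks of $S$ have $n_i\ge1-k^{-1/2}$. Call these tasks *typical*.

Set $\gamma=2k^{-1/2}$. By Equation 12, each typical task has a gap between $(v/2-o(1))/k$ and $\gamma$. Together with Equation 13, this gives

$$\Gamma(\gamma)\ge v/2-o(1),\qquad F\ge v/2-o(1).$$

**The decisive reply.** Let $m$ be the largest size of a set exposed at a scale $x\le\gamma$, and set $m=1$ if there is none. Equation 15 with $j=m+1$ and $\varepsilon=\sqrt\gamma$ yields

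$$Y\ge(\rho_{m+1}-1)\,v/2-o(1).$$

If $m\ge2$, reply with tilt $1/m$ on that set. If $m=1$, note that $\sum_it_i\le Y+\Gamma(1)=O(1)$, so some typical task has $t_i=O(1/k)$. Reply with tilt 1 on this task, which preserves its gap and keeps its level positive.

In both cases, $m$ tasks keep non-negative gaps and $h$ falls by $o(1)$. Each task of $X$ keeps a gap of at least $g_i-t_i-o(1)$. Since $|X|=O(1)$, Equation 3 gives $T\ge m+Z-o(1)$. Substituting into Equation 14,

$$K\ge\frac v2+(\rho_{m+1}-1)\frac v2+m-o(1)=m+\frac v2\rho_{m+1}-o(1).$$

Finally, the minimum over $m$ is attained, and it exceeds $1+v/2$ because $v>0$ and every $\rho_{m+1}>1$. □
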